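# Minimizing Energy Distance with Random Projections: Subsamples, Balancing Weights and a Spanning Tree Law for Support Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Energy distance is widely minimized to select or reweight observations, but existing algorithms do not compare their output with the optimum on the data at hand, or are slow. We consider two arbitrary samples in $\mathbb R^p$ of total size $N$. Choosing the $k$ points of the first sample that are closest to the second in energy distance is NP-hard. We give a randomized algorithm that comes within a factor $O(\log^2N)$ of the optimum, for every $k$ and $p$, in $O(N^2(p+\log N))$ expected arithmetic operations. We also compute nonnegative balancing weights that are optimal up to a factor $1+\varepsilon$. This costs $N^2p$ times a polylogarithm of $N$, $1/\varepsilon$ and the aspect ratio of the data. Finally, let $e_k$ be the least energy distance from a distribution with finite mean to $k$ equally weighted points placed anywhere in $\mathbb R^p$. We show that the average of $k^2e_k$ over $n<k\le2n$ lies between $c\,\mathrm{med}(L_n)/\log^2n$ and $10\,\mathbb E[L_n]$. Here $L_n$ is the length of the minimum spanning tree of $n$ independent draws, and $c$ is a universal constant. All three results come from one comparison between Euclidean energy and the energy of a random projection tree.

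## 1 Introduction

Making one sample resemble another is a basic task in data reduction, data splitting and observational studies. Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be points of $\mathbb R^p$, let $N=n+m$, and let $G_m$ be the empirical distribution of the $Y_j$. With $\mathcal E$ denoting energy distance, the two standard formulations are

$$\min_{I\subset\{1,\dots,n\},\ |I|=k}\mathcal E(F_I,G_m),\qquad F_I=\frac1k\sum_{i\in I}\delta_{X_i},\tag{1.1}$$

$$\min_{a\ge0,\ \sum a_i=1}\mathcal E(F_a,G_m),\qquad F_a=\sum_{i=1}^na_i\delta_{X_i}.\tag{1.2}$$

When the samples coincide, (1.1) is the data splitting problem of [16]. Problem (1.2) defines the energy balancing weights of [15]. If the $k$ points may be placed anywhere, (1.1) becomes the support point problem of [20], whose value for a distribution $F$ is

$$e_k(F)=\inf_{x_1,\dots,x_k\in\mathbb R^p}\mathcal E\Big(F,\frac1k\sum_{i=1}^k\delta_{x_i}\Big).\tag{1.3}$$

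Huang and Huo [14] show that sorting and random projections make energy statistics cheap to *evaluate*, and they mention support points as a further use of energy distance. This paper shows that random projections also make energy distance tractable to *minimize*.

Several methods address (1.1) and its kernel analogues. The iterations of [20] converge to stationary points. Greedy selection [26] and kernel thinning [10] have additive guarantees. These do not bound the ratio to the optimum, which may be of order $1/k$, of order $1/k^2$, or zero. The multiplicative guarantee in [19] concerns a shifted objective and needs a nearly diagonal kernel matrix. The one in [7] concerns maximizing a sum of distances, whereas energy distance is a small difference of such sums. We know of no earlier polylogarithmic approximation ratio for (1.1) in dimension two or more. Problem (1.2) is a dense quadratic program. Generic solvers either factor $n\times n$ matrices or need a number of iterations polynomial in the accuracy or the condition number.

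The value (1.3) belongs to the theory of irregularities of distribution. Its order on spheres is due to [24] and [5]. The inequalities of [1] and [3] bound energy from below through the separation of the points, and [6] and [9] obtain rates for broader classes of measures. These results have constants that depend on the dimension or on the measure.

We prove three results. Their constants are universal.

- Problem (1.1) can be approximated within a factor $O(\log^2N)$ on every input, at about the cost of computing all pairwise distances (Theorem 3.2). For the Gaussian kernel, even an exponential factor is NP-hard (Proposition 3.3).
- Problem (1.2) can be solved to relative error $\varepsilon$ at the same cost, up to factors polylogarithmic in $N$, $1/\varepsilon$ and the aspect ratio (Theorem 3.4).
- For every $F$ with finite mean, the average of $k^2e_k(F)$ over $n<k\le2n$ is bounded on both sides by the minimum spanning tree of a random $n$-sample. The lower bound uses its median length and loses $O(\log^2n)$, and the upper bound uses its mean length (Theorem 4.5).

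The method is to cut the data recursively by random hyperplanes, which yields an ultrametric that dominates Euclidean distance. Random tree embeddings are known to control individual distances [4, 12], and hence transport costs [8]. Energy distance depends on cancellation, so bounds on individual distances do not suffice. We show that this particular tree inflates the energy of any fixed signed measure by only logarithmic factors (Theorem 4.2).

Section 2 recalls the facts about energy distance that we use. Section 3 presents the algorithms. Section 4 gives the comparison theorem and the spanning tree law. Sections 5 and 6 contain a discussion and a summary. Subroutines and proofs are in Appendices A and B.

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard normal law on $\mathbb R^p$, and $c_p=\pi^{(p+1)/2}/\Gamma((p+1)/2)$. The letters $c,C,C_0$ and the symbol $O(\cdot)$ involve only universal constants. The pooled points may repeat, but are not all equal. Their largest and smallest nonzero distances are $d_{\max}$ and $d_{\min}$, and $\Delta=d_{\max}/d_{\min}$ is the aspect ratio. Running times count exact real operations, including square roots, logarithms, rounding, and uniform or normal draws.

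## 2 Review of Energy Distance and Random Projections

Call a finite signed measure *balanced* if it has total mass zero and a finite first moment.

**Definition 2.1.** *The energy of a balanced measure $w$ is*

$$Q(w)=-\iint|x-y|\,dw(x)\,dw(y).$$

*The energy distance between distributions with finite means is $\mathcal E(F,G)=Q(F-G)$.*

In particular, $Q(\delta_x-\delta_y)=2|x-y|$. For each quadratic form, the same letter with two arguments denotes its bilinear form.

**Proposition 2.2** ([25, Proposition 1])**.** *If $w$ is balanced and $\hat w$ is its Fourier transform, then*

$$Q(w)=\frac1{c_p}\int_{\mathbb R^p}\frac{|\hat w(\xi)|^2}{|\xi|^{p+1}}\,d\xi .$$

*Hence $Q(w)>0$ unless $w=0$.*

For $g\in\mathbb R^p$, define the projected energy

$$Q_g(w)=-\sqrt{\pi/2}\iint|g^T(x-y)|\,dw(x)\,dw(y).$$

It is nonnegative, and $\int Q_g\,d\gamma(g)=Q$. This is the Gaussian form of the identity behind [14]. For measures on $N$ points, all coefficients of the linear functional $Q_g(w,\cdot)$ can be found by projecting, sorting and taking prefix sums. This takes $O(Np+N\log N)$ operations; compare [13, 14].

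On the line, with sorted atoms $z_{(1)}\le\dots\le z_{(N)}$,

$$Q(w)=2\sum_{i<N}(z_{(i+1)}-z_{(i)})\,w\big((-\infty,z_{(i)}]\big)^2.$$

Thus univariate energy is a weighted sum of squared masses of nested sets. We now build a form of this kind in $\mathbb R^p$.

## 3 Efficient Methods for Minimizing Energy Distance

Section 3.1 constructs the random tree. Sections 3.2 and 3.3 apply it to (1.1) and (1.2).

### 3.1 A Random Projection Tree

A pair $(g,s)\in\mathbb R^p\times\mathbb R$ cuts space into $\{g^Tx\le s\}$ and its complement. Give the cuts the measure

$$\nu(dg,ds)=\sqrt{\pi/2}\,\gamma(dg)\,ds.$$

The cuts separating $x$ from $y$ then have measure $|x-y|$. The following process is a finite version of the tessellations of [21]. Their connection with the Laplace kernel is studied in [22].

(1) At time $0$, put all $N$ points in one cell.

(2) Each cell containing two different locations receives its own Poisson stream of cuts with intensity $\nu$. The first cut that splits the cell replaces it by its two parts. Continue until every cell is a single location. Let $\mathcal P_t$ be the partition at time $t$.

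(3) For $x\ne y$, let $j(x,y)$ be the least integer $j$ such that $\mathcal P_{2^j}$ separates them. Set

$$B=\max_{x\ne y}2^{j(x,y)}|x-y|,\qquad D(x,y)=B\,2^{-j(x,y)},\qquad D(x,x)=0.$$

(4) Let $r(A)$ be the point of smallest index in a cell $A$. Whenever $A\in\mathcal P_{2^j}$ lies in $A'\in\mathcal P_{2^{j-1}}$ and $r(A)\neq r(A')$, join these two points by an edge $e$ of *level* $j$. Write $A_e=A$ and $u_e=\delta_{r(A)}-\delta_{r(A')}$.

By construction, $D$ is an ultrametric and $D(x,y)\ge|x-y|$. The edges form a spanning tree $\mathcal T$ of the distinct locations, and an edge of level $j$ has length $|e|\le B2^{-j}$.

For a balanced measure $w$ on the pooled points, put

$$S_t(w)=\sum_{A\in\mathcal P_t}w(A)^2,\qquad T(w)=-\iint D(x,y)\,dw(x)\,dw(y).$$

Since $2^{-j(x,y)}=\sum_{j\ge j(x,y)}2^{-j-1}$ and $w$ has mass zero,

$$T(w)=B\sum_{j\in\mathbb Z}2^{-j-1}S_{2^j}(w).\tag{3.1}$$

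**Proposition 3.1.** *The construction can be carried out exactly in $O(N^2p)$ expected operations. For all points $x,y$ and all $t>0$,*

$$\mathbb P(x,y\text{ share a cell of }\mathcal P_t)=e^{-t|x-y|}.\tag{3.2}$$

The cuts are generated by Algorithm 1 in Appendix A, and the proof is in Appendix B.1.

### 3.2 An Algorithm for Selecting a Subsample

Write $w_I=k(F_I-G_m)$, so that $Q(w_I)=k^2\mathcal E(F_I,G_m)$. We run an exchange algorithm on the modified objective

$$H=Q+4T,$$

which is the energy for the metric $|x-y|+4D(x,y)$. Modifying an objective to improve its local optima is known as non-oblivious local search [18].

(1) Draw the tree of Section 3.1.

(2) Let $I$ minimize $T(w_I)$ over sets of size $k$, using Algorithm 2.

(3) Repeat the following $\lceil2k\log(N+1)\rceil$ times. Choose $i\in I$ uniformly at random, and replace it by the index outside $I\setminus\{i\}$ that minimizes $H(w_I)$. Keeping $i$ is allowed.

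(4) Perform $\lceil\log_2(1/\delta)\rceil$ independent runs of (1)–(3). Return the set $\hat I$ with the least energy distance.

**Theorem 3.2.** *For any two samples in $\mathbb R^p$, any $1\le k\le n$ and any $0<\delta\le1/2$, with probability at least $1-\delta$,*

$$\mathcal E(F_{\hat I},G_m)\le C\log^2N\cdot\min_{|I|=k}\mathcal E(F_I,G_m).$$

*The expected number of operations is $O(N^2(p+\log N)\log(1/\delta))$.*

The next result shows that some loss is unavoidable, and that the guarantee depends on the choice of energy distance.

**Proposition 3.3.** *Suppose that the two samples coincide and $k=n/2$.*

*(a) For some constant $\eta>0$, it is NP-hard to approximate (1.1) within $1+\eta$ when $p$ is part of the input.*

*(b) If $\mathcal E$ is replaced by the squared maximum mean discrepancy with kernel $e^{-|x-y|^2}$, it is NP-hard to approximate (1.1) within $2^n$, even for rational points on the line.*

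Both results are proved in Appendices B.2 and B.3.

### 3.3 An Algorithm for Balancing Weights

Let $W=\{F_a-G_m: a\ge0,\ \sum a_i=1\}$, so that (1.2) minimizes $Q$ over $W$. If every $Y_j$ equals some $X_i$, we return weights with $F_a=G_m$. Otherwise we use the variance-reduced proximal scheme of [27]. Each stochastic gradient comes from one random projection. The tree serves as a preconditioner, as trees do for graph Laplacians [23], and it is redrawn in every round.

For a unit vector $v$, let $\gamma_v$ be the law with density $\sqrt{\pi/2}\,|g^Tv|$ with respect to $\gamma$. Under $\gamma_v$, the component along $v$ is a Rayleigh variable with a random sign, and the orthogonal part is independent standard normal.

Put $\ell=\log(NΔ)$ and $\kappa=C_0\ell\log N$, with $C_0$ from Theorem 4.2. Put $\beta=260N$ and $K=\lceil8\beta\kappa\rceil$. Start from any $w_0\in W$. One round consists of the following steps.

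(1) Draw a new tree. If the values $j(x,y)$ span more than $C_0\ell$ consecutive integers, end the round.

(2) Compute $Q(w_0,\cdot)$ directly. Let $\psi$ be the average of the densities of $\gamma_v$ over the directions $v$ of the edges of $\mathcal T$.

(3) For $t=0,\dots,K-1$, draw $g$ from $\psi\,d\gamma$, set $\widetilde Q_t=Q_g/\psi(g)$, and use Algorithm 3 to compute

$$w_{t+1}=\arg\min_{w\in W}\Big\{2Q(w_0,w)+2\widetilde Q_t(w_t-w_0,w)+\beta T(w-w_t)\Big\}.\tag{3.3}$$

(4) Replace $w_0$ by $\bar w=K^{-1}\sum_{t=1}^Kw_t$ if $Q(\bar w)<Q(w_0)$.

**Theorem 3.4.** *For any two samples in $\mathbb R^p$ and any $0<\varepsilon,\delta\le1/2$, the weights $\hat a$ obtained after $O(\log(N\Delta/(\varepsilon\delta)))$ rounds satisfy*

$$\mathcal E(F_{\hat a},G_m)\le(1+\varepsilon)\min_a\mathcal E(F_a,G_m)$$

*with probability at least $1-\delta$. Each round takes $O(N^2(p+\ell^2)\ell^2)$ expected operations.*

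The proof is in Appendix B.4.

## 4 Theoretical Properties

We first compare $T$ with $Q$, and then use the same argument to estimate the optimum (1.3).

### 4.1 Properties of the Random Projection Tree

The Euclidean structure enters through the following inequality.

**Lemma 4.1.** *Let $\mathcal P_t$ be a random countable Borel partition of a subset of $\mathbb R^p$ that satisfies (3.2). Every balanced measure $w$ on that subset obeys*

$$\mathbb E[S_t(w)]\le t\,Q(w).$$

Summing over the relevant scales gives the comparison theorem.

**Theorem 4.2.** *Let $w$ be a balanced measure on the pooled points, fixed before the tree is drawn.*

*(a) If $w$ is integer-valued with total variation at most $V$, where $V\ge2$, then with probability at least $5/8$,*

$$T(w)\le C\log N\,\log V\cdot Q(w).$$

*(b) For arbitrary $w$, with probability at least $5/8$, the values $j(x,y)$ span at most $C_0\log(N\Delta)$ consecutive integers and*

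$$T(w)\le C_0\log N\,\log(N\Delta)\cdot Q(w).$$

The next two bounds hold for every outcome of the construction.

**Lemma 4.3.** *(a) Let $u=\sum_{l=1}^r(\delta_{y_l}-\delta_{x_l})$, where the $x_l$ and $y_l$ are pooled points. After reordering the $y_l$,*

$$2\sum_{l=1}^rD(x_l,y_l)\le T(u).$$

*(b) Every balanced $w$ on the pooled points satisfies $Q(w)\le4N\,T(w)$ and $Q_g(w)\le4N\psi(g)\,T(w)$.*

As a consequence, energy distance controls the Wasserstein distance $W_1$ between samples with no dependence on the dimension.

**Corollary 4.4.** *If $F_n$ and $G_n$ are empirical distributions of $n\ge2$ points each in $\mathbb R^p$, then*

$$W_1(F_n,G_n)\le C\,n\log^2n\cdot\mathcal E(F_n,G_n).$$

*The factor $n\log^2n$ cannot be replaced by $n$ uniformly in $p$.*

### 4.2 The Optimal Energy Distance of Support Points

Let $L_n$ be the length of the Euclidean minimum spanning tree of $n$ independent draws from $F$, and let $R_n$ be their diameter.

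**Theorem 4.5.** *For every $p$, every distribution $F$ on $\mathbb R^p$ with finite mean, and every $n\ge2$,*

$$\frac{c\,\mathrm{med}(L_n)}{\log^2n}\ \le\ \frac1n\sum_{k=n+1}^{2n}k^2e_k(F)\ \le\ \max_{n<k\le2n}k^2e_k(F)\ \le\ 10\,\mathbb E[L_n].$$

*Moreover, $\mathbb E[L_n]\le4\,\mathrm{med}(L_n)+10\,(\mathbb E[R_n^2])^{1/2}$.*

The two ends therefore agree up to $O(\log^2n)$ whenever $(\mathbb E[R_n^2])^{1/2}=O(\mathrm{med}(L_n))$. No density or regularity is assumed. The lower bound cannot hold for each $k$ separately, because $e_k(F)=0$ when $F$ is uniform on $k$ points.

As an example, let $F=\mathcal N(0,I_p)$ with $p\ge C\log n$. With high probability all distances in the sample exceed $\sqrt p$, so $\mathrm{med}(L_n)\ge(n-1)\sqrt p$. An independent sample of size $k$ has expected energy distance at most $\sqrt{2p}/k$. On average over $n<k\le2n$, support points thus improve on random sampling by at most a factor $O(\log^2n)$.

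The proofs for this section are in Appendices B.5–B.9.

## 5 Discussion

Huang and Huo [14] treat energy statistics as an alternative to methods based on matchings and spanning trees. Section 4 shows that these graphs also govern how small energy distance can be made. For instance, let $2n$ points have a minimum perfect matching of length $M$. By Corollary 4.4, every split into two halves has $n^2\mathcal E\ge cM/\log^2n$. Splitting each matched pair by a fair coin gives $\mathbb E[n^2\mathcal E]=2M$. Matched-pair randomization is therefore within $O(\log^2n)$ of the best energy balance.

The results have limits. Theorem 3.2 competes with subsets of the given candidates, and gives no ratio against freely placed points. The right approximation ratio lies between a constant larger than one and $O(\log^2N)$, and we do not know whether a constant is attainable. We have not optimized the constants, studied rounding errors or run simulations.

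## 6 Conclusion

With constant probability, a random projection tree inflates the energy of a fixed signed measure by only logarithmic factors, in any dimension. This gives an $O(\log^2N)$-approximation for subsample selection. It gives high-accuracy balancing weights in nearly quadratic time when the aspect ratio is polynomially bounded. It also ties the optimal error of support points, averaged over sizes, to the length of a minimum spanning tree.

## A Algorithms

**Algorithm 1: The next cut of a cell $A$.** Fix $z_0\in A$. Generate proposals at the times of a Poisson process of rate $\sum_{z\in A}|z-z_0|$, until one is accepted. Repeated points count as separate elements of $A$.

1. Choose $z\in A$ with probability proportional to $|z-z_0|$, using an alias table.
2. Draw $g\sim\gamma_v$ with $v=(z-z_0)/|z-z_0|$. Draw $s$ uniformly between $g^Tz_0$ and $g^Tz$.
3. Examine the elements of $A$ in a random order, generated as needed, until one is separated from $z_0$ by $(g,s)$. Accept if that element is $z$.

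This is a coverage sampler in the style of [17].

**Algorithm 2: Minimizing $T(w_I)$.** By (3.1), $T(w_I)$ is a sum over the non-root cells $A$ of the binary splitting tree. The term for $A$ is

$$b_A\big(|\{i\in I:X_i\in A\}|-kG_m(A)\big)^2,\qquad b_A=B\sum_{j:\,A\in\mathcal P_{2^j}}2^{-j-1}.$$

1. For each cell and each feasible count, tabulate the least total cost of that cell and its descendants.
2. Obtain a parent's table by trying every division of the count between its two children and adding its own term.
3. Trace back from count $k$ at the root.

Merging children $A'$ and $A''$ costs $O(|A'||A''|)$, so the total cost is $O(N^2)$. A similar recursion is used for Riesz energies on ultrametrics in [11].

**Algorithm 3: The step (3.3).** Let $j_-$ and $j_+$ be the extreme values of $j(x,y)$. By (3.1), the task is to minimize over the simplex

$$\sum_i\theta_ia_i+\sum_{j=j_-}^{j_+}\beta_j\sum_{A\in\mathcal P_{2^j}}\big(a(A)-a^0(A)\big)^2 .$$

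Here $a^0$ is the current weight vector, $a(A)=\sum_{X_i\in A}a_i$, each $\beta_j$ is positive, and $\theta_i$ depends only on the location $X_i$. Levels above $j_+$ are absorbed into $\beta_{j_+}$. Discard the cells that contain no $X_i$.

For a cell $A$ at level $j$, consider the terms belonging to $A$ and its descendants, minus $\lambda a(A)$. Let $s_A(\lambda)$ be the mass $a(A)$ at their minimum over $a\ge0$.

1. At level $j_+$, set $s_A(\lambda)=\big(a^0(A)+(\lambda-\theta)/(2\beta_{j_+})\big)_+$, where $\theta$ is the common coefficient in $A$.
2. At a coarser level, let $\sigma$ be the sum of the children's functions. The first-order condition gives
$$s_A\big(\lambda+2\beta_j(\sigma(\lambda)-a^0(A))\big)=\sigma(\lambda).$$
3. At level $j_-$, solve $\sum_As_A(\lambda)=1$. Pass the multiplier down through step 2 to recover $a$.

The argument of $s_A$ in step 2 is an increasing piecewise linear bijection with the same breakpoints as $\sigma$. By induction, $s_A$ is continuous, nondecreasing and piecewise linear, with at most $|A|$ breakpoints. Sorting the breakpoints costs $O(N\log N)$ per level.

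## B Proofs

Sections B.2 and B.4 use the results of Section 4.1. The proofs of those results rely only on Propositions 2.2 and 3.1.

### B.1 Proof of Proposition 3.1

*Proof.* Whichever cell contains both $x$ and $y$, every cut separating them splits that cell. Such cuts arrive at rate $|x-y|$. The separation time is therefore exponential with this rate, which is (3.2).

Consider Algorithm 1, and let $h(g,s)$ be the number of elements of $A$ that the cut separates from $z_0$. Step 2 samples $\nu$ conditioned on separating $z$ from $z_0$. Hence proposals have intensity $h\,d\nu$. Step 3 accepts with probability $1/h$. Accepted cuts thus have intensity $\nu$ on $\{h\ge1\}$, as required.

Let $\Lambda=\nu\{h\ge1\}$ and $\Lambda'=\int h\,d\nu$. Given the cut, step 3 examines $(|A|+1)/(h+1)\le|A|/h$ elements on average. So a proposal has expected cost $O(p|A|\Lambda/\Lambda')$ and is accepted with probability $\Lambda/\Lambda'$. By Wald's identity, a split costs $O(p|A|)$ on average. There are fewer than $N$ splits, and computing $B$, $D$ and $\mathcal T$ from them costs $O(N^2p)$. □

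### B.2 Proof of Theorem 3.2

*Proof.* Fix an optimal set $I^*$ and write $w^*=w_{I^*}$. Consider one run, and condition on its tree.

Let $I$ be the current set, $w=w_I$ and $u=w^*-w$. Use Lemma 4.3(a) to pair $I\setminus I^*$ with $I^*\setminus I$. Then $u=\sum_lu_l$ with $u_l=\delta_{y_l}-\delta_{x_l}$, and each $w+u_l$ results from a permitted exchange. Since $|x-y|\le D(x,y)$,

$$\sum_lH(u_l)=2\sum_l\big(|x_l-y_l|+4D(x_l,y_l)\big)\le5T(u).$$

Also $H(u)\ge4T(u)$, and

$$T(u)\le2T(w)+2T(w^*)\le\tfrac12\big(H(w)+H(w^*)\big).$$

Expanding the quadratic form gives

$$\begin{aligned}\sum_l\big[H(w+u_l)-H(w)\big]&=H(w^*)-H(w)-H(u)+\sum_lH(u_l)\\&\le H(w^*)-H(w)+T(u)\\&\le\tfrac12\big(3H(w^*)-H(w)\big).\end{aligned}$$

For $i\in I\setminus I^*$, the best replacement is at least as good as the paired one. For $i\in I\cap I^*$, it does not increase $H$. The next iterate $w'$ therefore satisfies

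$$\mathbb E[H(w')\mid w]\le\Big(1-\frac1{2k}\Big)H(w)+\frac3{2k}H(w^*).$$

The initial set minimizes $T$. By Lemma 4.3(b), its value of $H$ is at most $(4N+4)T(w^*)\le(N+1)H(w^*)$. After $\lceil2k\log(N+1)\rceil$ steps we obtain $\mathbb E[H(w)]\le4H(w^*)$. By Markov's inequality, $Q(w)\le H(w)\le32H(w^*)$ with conditional probability at least $7/8$.

The measure $mw^*$ is integer-valued, with total variation at most $2km\le N^2$. By Theorem 4.2(a), $H(w^*)\le C\log^2N\cdot Q(w^*)$ with probability at least $5/8$. One run therefore succeeds with probability at least $35/64>1/2$, and step (4) reduces the failure probability to $\delta$.

For the cost, store $\rho(x,y)=|x-y|+4D(x,y)$ and maintain $\phi(x)=\int\rho(x,y)\,dw(y)$ at all points. Replacing $x$ by $y$ changes $H$ by $2\phi(x)-2\phi(y)+2\rho(x,y)$. Each exchange thus costs $O(N)$. Adding the costs of the tree and of Algorithm 2 gives the stated bound. □

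### B.3 Proof of Proposition 3.3

*Proof.* In both parts, $w_I=\frac12\sum_is_i\delta_{X_i}$, where $s_i=\pm1$ and $\sum s_i=0$.

(a) Maximum cut is APX-hard on graphs of maximum degree three [2]. Remove isolated vertices and take two disjoint copies of such a graph, with $n$ vertices and edge set $E$ in total. Using opposite sides in the two copies shows that the maximum bisection is twice the original maximum cut. It is at least $|E|/2\ge n/4$.

Represent each vertex by its edge incidence vector, padded with private coordinates to have exactly three ones. Adjacent vertices are at distance $2$, and all other pairs are at distance $\sqrt6$. Hence

$$4Q(w_I)=\sqrt6\,n+2(\sqrt6-2)\big(|E|-2\,\mathrm{cut}(I)\big)=O(n).$$

A $(1+\eta)$-approximation of (1.1) gives a bisection within $O(\eta n)$ of the maximum. The better of the two copies then gives a $(1-O(\eta))$-approximate maximum cut.

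(b) It is NP-complete to decide whether integers $b_1,\dots,b_n\in[0,b]$ can be split into two halves of equal size and equal sum. (Pad an instance of Partition with zeros.) Set $X_i=\eta b_i$ with $\eta=2^{-n}/(nb^2)$. Since $|e^{-x}-1+x|\le x^2/2$ for $x\ge0$,

$$\Big|\sum_{i,j}s_is_je^{-(X_i-X_j)^2}-2\eta^2\Big(\sum_is_ib_i\Big)^2\Big|\le\tfrac12n^2\eta^4b^4=\tfrac12\eta^24^{-n}.$$

The double sum is proportional to the objective. It is below $\eta^24^{-n}$ for an equal-sum split and above $\eta^2$ for any other split. A $2^n$-approximation must therefore find an equal-sum split if one exists. □

### B.4 Proof of Theorem 3.4

*Proof.* Let $w^*$ minimize $Q$ over $W$. Consider a round that starts at $w_0$, with gap $\Gamma=Q(w_0)-Q(w^*)$. Optimality gives $Q(w^*,w_0-w^*)\ge0$, so $Q(w_0-w^*)\le\Gamma$.

The new tree is independent of $w_0$. By Theorem 4.2(b), with probability at least $5/8$ the round continues past step (1) and $T(w_0-w^*)\le\kappa\Gamma$. Condition on such a tree. Since $\psi>0$ almost everywhere, $\mathbb E[\widetilde Q_t]=Q$. By Lemma 4.3(b), both $Q$ and $\widetilde Q_t$ are at most $4NT$.

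Put $y=w_t-w_0$ and $h=w_{t+1}-w_t$, and define

$$\zeta(v)=2Q(y,v)-2\widetilde Q_t(y,v).$$

The linear part of (3.3) is $2Q(w_t,\cdot)-\zeta$. Optimality of $w_{t+1}$ over the convex set $W$ gives

$$2Q(w_t,w_{t+1}-w^*)-\zeta(w_{t+1}-w^*)\le\beta\big[T(w_t-w^*)-T(w_{t+1}-w^*)-T(h)\big].$$

Expanding $Q$ at $w_t$ gives

$$Q(w_{t+1})-Q(w^*)=2Q(w_t,w_{t+1}-w^*)+Q(h)-Q(w_t-w^*).$$

By the Cauchy–Schwarz inequality,

$$Q(h)+\zeta(h)\le\frac{Q(y)+\widetilde Q_t(y)}{32}+33Q(h)+32\widetilde Q_t(h)\le\frac{Q(y)+\widetilde Q_t(y)}{32}+\beta T(h).$$

Given the past, $\zeta(w_t-w^*)$ has mean zero. The fraction above has mean $Q(y)/16\le Q(w_t-w^*)/8+\Gamma/8$. Combining the three displays,

$$\mathbb E[Q(w_{t+1})-Q(w^*)]\le\beta\,\mathbb E\big[T(w_t-w^*)-T(w_{t+1}-w^*)\big]+\Gamma/8 .$$

Summing over $t$ and using convexity,

$$\mathbb E[Q(\bar w)-Q(w^*)]\le\frac{\beta\kappa\Gamma}K+\frac\Gamma8\le\frac\Gamma4 .$$

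By Markov's inequality, each round halves the gap with probability at least $5/16$. No round increases it. The expected gap therefore shrinks by a factor $27/32$ per round.

The initial gap is at most $2d_{\max}$. Some $Y_j$ differs from every $X_i$, so $w^*$ has an atom of absolute mass at least $1/m$. At time $t=\log(2N)/d_{\min}$, that location is alone in its cell with probability at least $1/2$. Lemma 4.1 gives

$$Q(w^*)\ge\frac{d_{\min}}{2m^2\log(2N)}.$$

After $O(\log(N\Delta/(\varepsilon\delta)))$ rounds, the expected gap is thus at most $\varepsilon\delta Q(w^*)$. Markov's inequality gives the guarantee.

A round has $K=O(N\ell^2)$ steps, each costing $O(Np+N\ell^2)$. The tree and the direct evaluations cost $O(N^2p)$. □

### B.5 Proof of Lemma 4.1

*Proof.* By (3.2) and Fubini's theorem,

$$\mathbb E[S_t(w)]=\iint e^{-t|x-y|}\,dw(x)\,dw(y).$$

The function $e^{-t|x|}$ is the characteristic function of the Cauchy density $c_p^{-1}t\,(t^2+|\xi|^2)^{-(p+1)/2}$. By Proposition 2.2,

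$$\mathbb E[S_t(w)]=\frac t{c_p}\int\frac{|\hat w(\xi)|^2}{(t^2+|\xi|^2)^{(p+1)/2}}\,d\xi\le t\,Q(w).\qquad\square$$

### B.6 Proof of Theorem 4.2

*Proof.* Let $\tau(x,y)$ be the separation time of $x\neq y$, so that $2^{j(x,y)}<2\tau(x,y)$. By (3.2) and a union bound, with probability at least $1-N^{-2}/2\ge7/8$,

$$\tau(x,y)\,|x-y|\le4\log N\ \text{ for all }x\ne y,\qquad\text{and hence }B\le8\log N.\tag{B.1}$$

(a) We may assume $q=Q(w)>0$. Let $j_0$ be the largest integer with $2^{j_0}\le1/(8q)$. The variable $S_{2^{j_0}}(w)$ is a nonnegative integer with mean at most $1/8$. It therefore vanishes with probability at least $7/8$. Coarser cells are unions of finer ones, so on that event $S_{2^j}(w)=0$ for all $j\le j_0$.

For $j>j_0$, Lemma 4.1 and the bound $S_t(w)\le V^2$ give

$$\mathbb E[2^{-j}S_{2^j}(w)]\le q\min\{1,\ 16V^22^{-(j-j_0)}\}.$$

These terms sum to $O(q\log V)$. With probability at least $7/8$, the random sum is at most eight times its mean. Together with (3.1) and (B.1), this proves (a).

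(b) Let $t_0=1/(4N^2d_{\max})$ and $t_1=4\log N/d_{\min}$. With probability at least $7/8$, no pair is separated before $t_0$. Under (B.1), all distinct locations are separated by time $t_1$.

On both events, every $j(x,y)$ lies between $j_0=\lceil\log_2t_0\rceil$ and $j_1=\lceil\log_2t_1\rceil$. This range contains $O(\log(N\Delta))$ integers. Moreover, $S_{2^j}(w)$ vanishes for $j<j_0$ and is constant for $j\ge j_1$. Thus

$$T(w)\le B\sum_{j=j_0}^{j_1}2^{-j}S_{2^j}(w).$$

Each summand has mean at most $Q(w)$. Markov's inequality finishes the proof as in (a). □

### B.7 Proof of Lemma 4.3

*Proof.* (a) Process the splitting tree from the leaves to the root. In each cell, pair as many remaining $x$'s with remaining $y$'s as possible. Exactly $|u(A)|$ of the points in a cell $A$ are then paired outside $A$. Since $u(A)$ is an integer,

$$2\,\#\{l:\mathcal P_t\text{ separates }x_l,y_l\}=\sum_{A\in\mathcal P_t}|u(A)|\le S_t(u).$$

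Take $t=2^j$, multiply by $B2^{-j-1}$ and sum over $j$.

(b) Moving each cell's mass from its representative to its parent's representative gives the telescoping identity $w=\sum_{e\in\mathcal T}w(A_e)u_e$. An edge of level $j$ has length at most $B2^{-j}$, so (3.1) gives $\sum_e|e|\,w(A_e)^2\le2T(w)$.

For a positive semidefinite form $\Phi$, the triangle and Cauchy–Schwarz inequalities yield

$$\Phi(w)\le\Big(\sum_e|w(A_e)|\sqrt{\Phi(u_e)}\Big)^2\le2T(w)\sum_e\frac{\Phi(u_e)}{|e|}.$$

There are fewer than $N$ edges. The last sum is therefore at most $2N$ for $\Phi=Q$, and at most $2N\psi(g)$ for $\Phi=Q_g$. □

### B.8 Proof of Corollary 4.4

*Proof.* Let $u=n(F_n-G_n)$. By Theorem 4.2(a), some outcome of the tree has $T(u)\le C\log^2n\cdot Q(u)$. For that outcome, Lemma 4.3(a) gives $2nW_1(F_n,G_n)\le T(u)$. The inequality follows from $Q(u)=n^2\mathcal E(F_n,G_n)$.

For the last claim, let $F_n$ and $G_n$ be uniform on the even and odd vertices of $\{0,1\}^p$. Then $n=2^{p-1}$ and $W_1=1$. We use

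$$|x|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t|x|^2})\,t^{-3/2}\,dt,\qquad\iint e^{-t|x-y|^2}\,du(x)\,du(y)=2^p(1-e^{-t})^p.$$

Together these give

$$n\,\mathcal E(F_n,G_n)=\frac1{\sqrt\pi}\int_0^\infty(1-e^{-t})^p\,t^{-3/2}\,dt,$$

which tends to zero as $p\to\infty$ by dominated convergence. □

### B.9 Proof of Theorem 4.5

The lower bound rests on a fact about a single partition.

**Lemma B.1.** *For $n<k\le2n$, let $\sigma_k$ be a sum of $k$ unit masses and let $w_k=\sigma_k-kF$. For a countable Borel partition $\mathcal P$, put*

$$U=\frac1n\sum_{k=n+1}^{2n}\sum_{A\in\mathcal P}w_k(A)^2.$$

*The number $J$ of cells met by $n$ independent draws from $F$ satisfies $\mathbb E[J-1]\le C(U+\sqrt U)$.*

*Proof.* Write $\|\cdot\|$ for the distance to the nearest integer. Let $1/(4n)<\theta\le1/2$ and $h=\min\{\lfloor n/2\rfloor,\lfloor1/(2\theta)\rfloor\}$. Then $1/12\le h\theta\le1/2$, and hence

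$$\|k\theta\|^2+\|(k+h)\theta\|^2\ge1/288.$$

Sum this over the at least $n/2$ integers $k$ in $(n,2n-h]$. Each index appears at most twice, so

$$\frac1n\sum_{k=n+1}^{2n}\|k\theta\|^2\ge\frac1{1152}.\tag{B.2}$$

Let $A_0$ be a cell of largest probability. Every other cell has probability at most $1/2$. Call such a cell *heavy* if its probability exceeds $1/(4n)$, and *light* otherwise. Let $b$ be the number of heavy cells and $\lambda$ the total probability of the light cells. Then $\mathbb E[J-1]\le b+n\lambda$.

Since $|w_k(A)|\ge\|kF(A)\|$, inequality (B.2) gives $b\le1152U$.

A light cell has $kF(A)\le1/2$, so $\sigma_k(A)\le4w_k(A)^2$. Write $U_k=\sum_Aw_k(A)^2$. Since $w_k$ has total mass zero,

$$n\lambda\le k\lambda=\sum_{A\text{ light}}\sigma_k(A)+w_k(A_0)+\sum_{A\text{ heavy}}w_k(A)\le4U_k+\sqrt{(b+1)U_k}.$$

Averaging over $k$ gives $n\lambda\le4U+\sqrt{(b+1)U}$, and the lemma follows. □

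*Proof of the lower bound.* Take any $q>n^{-1}\sum_kk^2e_k(F)$, and choose the $\sigma_k$ so that $n^{-1}\sum_kQ(w_k)\le q$.

Let $\mathcal P_t$ be the partition of all of $\mathbb R^p$ generated by one Poisson stream of cuts with intensity $\nu$, up to time $t$. Each ball meets finitely many of these cuts, so the partition is countable, and it satisfies (3.2). Draw the sample independently of the cuts, and let $J_t$ be the number of cells it meets. Lemmas 4.1 and B.1, with Jensen's inequality, give

$$\mathbb E[J_t-1]\le C\big(tq+\sqrt{tq}\big).\tag{B.3}$$

Apply steps (3) and (4) of Section 3.1 to the partitions induced on the sample, taking $B=0$ if all its points coincide. There are at most $J_{2^j}-1$ edges of level $j$. Hence

$$L_n\le B\sum_j2^{-j}(J_{2^j}-1).$$

By the argument for (B.1), $B\le8\log n$ with probability at least $7/8$.

Choose a universal $c_0>0$ such that the right side of (B.3) is at most $1/8$ when $tq\le c_0$. Let $j_0$ be the largest integer with $2^{j_0}q\le c_0$. With probability at least $7/8$, all terms with $j\le j_0$ vanish. For $j>j_0$, (B.3) and $J_t\le n$ give

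$$\mathbb E[2^{-j}(J_{2^j}-1)]\le Cq\min\{1,\ n2^{-(j-j_0)}\}.$$

These terms sum to $O(q\log n)$. By Markov's inequality, $L_n\le Cq\log^2n$ with probability at least $5/8$. Every median of $L_n$ obeys the same bound. Now let $q$ decrease to $n^{-1}\sum_kk^2e_k(F)$. □

*Proof of the upper bound.* Draw $n$ points from $F$, and move all the mass of $F$ to its nearest sample point. The expected cost is at most the expected distance from one sample point to the other $n-1$. Each nearest-neighbor distance is at most the length of an incident edge of the minimum spanning tree, and each edge has two ends. So the expected cost is at most $2\mathbb E[L_n]/n$.

Next order the sample along a path of length at most $2L_n$. Round the cumulative masses to the nearest multiples of $1/k$. This moves at most $1/(2k)$ across each edge. Consequently there are points $x_1,\dots,x_k$ with

$$W_1\Big(F,\frac1k\sum_i\delta_{x_i}\Big)\le\Big(\frac2n+\frac1k\Big)\mathbb E[L_n].$$

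We now stratify, as in [24]. An optimal coupling writes $F=k^{-1}\sum_iF_i$, where $F_i$ is the law of the mass sent to $x_i$. Draw $V_i,V_i'\sim F_i$, all independently. The measures $\delta_{V_i}-F_i$ are independent and centered, so

$$k^2e_k(F)\le\mathbb E\,Q\Big(\sum_i(\delta_{V_i}-F_i)\Big)=\sum_i\mathbb E|V_i-V_i'|\le2\sum_i\mathbb E|V_i-x_i|\le\Big(\frac{4k}n+2\Big)\mathbb E[L_n].$$

For $k\le2n$ this is at most $10\,\mathbb E[L_n]$. □

*Proof of the last assertion.* The Steiner length of a finite set is the infimum of the lengths of connected polygonal networks containing it. It is monotone under inclusion. It lies between one half of the minimum spanning tree length and that length.

Let $\mu=\mathrm{med}(L_n)$. Read the sample in order, and close a block as soon as its Steiner length exceeds $\mu$. After each closed block, the unread points are still independent draws from $F$. By monotonicity, they close another block with probability at most $\mathbb P(L_n>\mu)\le1/2$. The number $M$ of closed blocks therefore satisfies $\mathbb P(M\ge i)\le2^{-i}$. Hence $\mathbb E[M+1]\le2$ and $\mathbb E[(M+1)^2]\le6$.

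Every block has Steiner length at most $\mu+R_n$, and joining two blocks costs at most $R_n$. Thus $L_n\le2(M+1)(\mu+2R_n)$. By the Cauchy–Schwarz inequality,

$$\mathbb E[L_n]\le4\mu+4\sqrt6\,(\mathbb E[R_n^2])^{1/2},$$

and $4\sqrt6<10$. □
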